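\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Physics-Informed Neural Lyapunov Functions in Fixed Dimension and Depth: Polynomial-Time Learning and Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of learning and verifying neural Lyapunov functions that solve Zubov's equation. We consider polynomial systems of fixed dimension, with an exponentially stable equilibrium and a bounded domain of attraction, and $\tanh$ networks of fixed depth. We give a deterministic training algorithm that competes with the global optimum. It returns a network with two hidden layers whose uniform physics-informed loss matches that of the best network of a given size, up to a prescribed tolerance and a polynomial factor. This factor and the running time are polynomial in the given size and in the logarithm of the inverse tolerance. Formal verification has a bound of the same kind. For planar systems, we prove that small accurate networks always exist, with no condition on the dynamics on the boundary of the domain of attraction. Consequently, a region of attraction containing the $(1-\eta)$-sublevel set of Zubov's solution can be learned and verified in time polylogarithmic in $1/\eta$. Finally, we exhibit a planar system for which a bounded number of neurons in two hidden layers certifies the domain of attraction up to a layer of width $O(\eps)$, whereas polynomial Lyapunov functions, including sum-of-squares ones, need degree at least a constant times $\eps^{-1/2}$.
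\end{abstract}

\section{Introduction}

The domain of attraction of an equilibrium describes the disturbances from which a nonlinear system recovers. Guaranteed estimates of this set are usually sublevel sets of Lyapunov functions, and their quality depends on the class in which these functions are sought. Common choices are polynomials computed by sum-of-squares (SOS) programming \cite{jones}, rational functions \cite{vannelli}, and neural networks \cite{chang,grune,kang}. Zubov's partial differential equation (PDE) \cite{zubov} singles out a Lyapunov function whose sublevel sets exhaust the domain of attraction.

Liu, Meng, Fitzsimmons, and Zhou \cite{liu} solve this PDE with physics-informed $\tanh$ networks, mostly with two hidden layers, and check the result with the satisfiability modulo theories (SMT) solver dReal \cite{dreal}. In their comparisons the verified regions exceed those obtained from SOS Lyapunov functions. Their work leaves three issues open. Training is non-convex and has no guarantee of success. Verification is the computational bottleneck. The advantage over SOS functions is established by experiment.

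We address these issues for polynomial systems of fixed dimension and networks of fixed depth. The size of a network accounts for both its neurons and the bit length of its weights.
\begin{enumerate}
\item \emph{Learning.} If the equilibrium is exponentially stable and its domain of attraction is bounded, the uniform physics-informed loss can be minimized globally, up to a polynomial factor and a polynomial increase in size. The time is polynomial in the size and in the number of bits of accuracy (Theorem~\ref{thm:learn}).
\item \emph{Verification.} The Lyapunov conditions can be checked in time polynomial in the size and in the logarithm of the inverse margin (Theorem~\ref{thm:verify}).
\item \emph{Planar systems.} For every planar system as in item 1, networks with two hidden layers approximate Zubov's solution at a stretched-exponential rate (Theorem~\ref{thm:plane}). Learning and verification to accuracy $\eta$ then take time polylogarithmic in $1/\eta$ (Corollary~\ref{cor:plane}).
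\item \emph{Comparison with SOS.} On an explicit planar system, certificates with two hidden layers are exponentially smaller than polynomial certificates and certificates with one hidden layer (Theorem~\ref{thm:sep}). Any larger fixed depth gains at most a polynomial (Theorem~\ref{thm:rat}).
\end{enumerate}
The main idea is that averaging a rational approximation along trajectories controls the logarithmic derivative of its denominator. A small Zubov residual can then be enforced by inequalities that are jointly linear in numerator and denominator.

Several earlier works are closely related. The convergence theorem in \cite{liu} assumes that approximate solutions are given. Subsequent work provides verifiable error bounds \cite{liuerror} and universal approximation of maximal Lyapunov functions \cite{liuuniv}; the latter has no bound on network size. Training becomes convex when the hidden layer is frozen \cite{elm}, and cutting-plane methods learn linearly parametrized Lyapunov functions from counterexamples \cite{ravan,chen}. We use the same kind of loop, but compete with networks whose hidden weights are free. The branch-and-bound estimates in \cite{wei} are polynomial in the inverse tolerance, whereas ours are polynomial in its logarithm. Nonexistence results and degree bounds for polynomial Lyapunov functions appear in \cite{akp,zhao}. Our lower bound concerns the approach to the boundary of one fixed, bounded domain of attraction.

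The link between networks and rational functions rests on Newman's approximation \cite{newman}. It was developed by Telgarsky \cite{telgarsky} for ReLU networks; see also \cite{tang}. Theorem~\ref{thm:rat} combines this idea with known constructions for $\tanh$ networks \cite{mhaskar,deryck}. The exponential rates of \cite{deryck} require an analytic target, and Zubov's solution need not even be differentiable.

\medskip\noindent\textbf{Notation:} We write $X=[-1,1]^n$, and $\|\cdot\|$ and $\|\cdot\|_{C^1}$ for the uniform and $C^1$ norms on $X$. The derivative of $U$ along solutions is $\dot U$. The symbol $\poly(m)$ denotes a bound $Cm^C$. Unless stated otherwise, constants may depend on the system and on the depth. Time is measured in bit operations.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\Real^n,
\end{equation}
with flow $\phi_t$. Let $\D$ be the domain of attraction of the origin, and let $\omega$ be a running cost.

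\begin{assumption}\label{as:main}
Both $f$ and $\omega$ are polynomial with rational coefficients. We have $f(0)=0$, $Df(0)$ is Hurwitz, $\omega(0)=0$, and $\omega(x)\ge\omega_0|x|^2$ for some $\omega_0>0$. The closure of $\D$ lies in the interior of $X$.
\end{assumption}

The last condition can be arranged by scaling whenever $\D$ is bounded. From the linearization, fix an ellipsoid $E=\{x:x^TPx<1\}$, with $P$ rational and $\bar E\subseteq\D$, on which $x^TPx$ decays exponentially along solutions. Put $\omega_1=\inf_{x\notin E}\omega(x)>0$.

Let $I(t,x)=\int_0^t\omega(\phi_s(x))\,ds$. Define $W=1-e^{-I(\infty,\cdot)}$ on $\D$ and $W=1$ elsewhere. This is the solution of Zubov's equation $\dot W=-\omega(1-W)$, and $\D=\{W<1\}$. With $u=1-W$, we have
\begin{equation}\label{eq:dp}
u(x)=e^{-I(t,x)}u(\phi_t(x))
\end{equation}
for all positive and negative $t$ for which the solution exists. We use the uniform version of the physics-informed loss,
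\[
\Loss(U)=\max\Big\{\|\dot U+\omega(1-U)\|,\ \max_{\partial X}|U-1|,\ |U(0)|\Big\}.
\]

\begin{definition}
A \emph{network of depth $\ell$} has at most $\ell$ hidden $\tanh$ layers and an affine output. It has \emph{size $S$} if it has at most $S$ neurons and its weights and biases are fractions with numerators and denominators bounded by $2^S$. A rational function $p/q$ has \emph{size $S$} if $p$ and $q$ have degree at most $S$ and integer coefficients bounded by $2^S$, and $q\ge1$ on $X$.
\end{definition}

\begin{definition}\label{def:cert}
A pair $(U,c)\in C^1(X)\times\Real$ is a \emph{certificate with margin $\mu\ge0$} if
\[
\max\{U-c,\,-\dot U\}>\mu\ \text{ on } X\setminus E,\qquad U-c>\mu\ \text{ on }\partial X.
\]
Its \emph{certified region} is $E\cup\{x\in X:U(x)\le c\}$.
\end{definition}

These are the conditions of \cite[Section 5.2]{liu}, with $E$ in place of the inner sublevel set. On the compact set $\{U\le c\}\setminus E$, the derivative $\dot U$ is bounded above by a negative constant. A solution starting there cannot reach $\partial X$ and must enter $E$. The certified region is therefore a forward invariant subset of $\D$.

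A network of size $S$ can vary on length scales of order $2^{-S}$, so a grid that resolves it has exponentially many points. Our goal is to learn and verify such networks to accuracy $2^{-L}$ in time $\poly(S+L)$.

\section{Rational Characterization of Neural Lyapunov Functions}

\subsection{Networks of fixed depth}

\begin{theorem}\label{thm:rat}
Fix $n$ and $\ell$. The following conversions can be carried out with error at most $2^{-L}$ in $C^1(X)$. The time and the size of the output are $\poly(S+L)$, with constants depending only on $n$ and $\ell$.
\begin{enumerate}
\item A network of depth $\ell$ and size $S$ can be converted to a rational function.
\item A rational function of size $S$ can be converted to a network of depth two.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rat}. Certificates with positive margin survive small $C^1$ perturbations. Rational functions, networks of depth two, and networks of any larger fixed depth are thus polynomially equivalent as certificates, up to a change of level comparable to the margin.

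\subsection{Zubov equation in the plane}

\begin{theorem}\label{thm:plane}
Let $n=2$ and let Assumption~\ref{as:main} hold. For each $L\ge1$ there are a rational function and a network of depth two, both of size $\poly(L)$, within uniform distance $2^{-L}$ of $W$ on $X$.
\end{theorem}

The proof is in Appendix~\ref{app:plane}. The boundary of $\D$ may contain degenerate or non-isolated equilibria, non-hyperbolic cycles, and polycycles. Polynomials do not achieve this rate even in the simplest cases.

\begin{example}
Let $\dot x=-(1-4|x|^2)x$ and $\omega=4|x|^2$. Then $W=1-\max\{1-4|x|^2,0\}^{1/2}$. Polynomial approximations converging faster than every power of the degree would converge in $C^1(X)$ along dyadic degrees, by Markov's inequality. This is impossible, because $W\notin C^1(X)$.
\end{example}

\section{Learning Physics-Informed Neural Lyapunov Functions}

We first record two elementary facts, proved in Appendix~\ref{app:basic}. The second is a quantitative form of the error estimate in \cite{liu}.

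\begin{proposition}\label{prop:basic}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item For rational $x\in X$, the value $u(x)$ can be computed within $2^{-L}$ in time polynomial in $L$ and the bit length of $x$.
\item If $\|U\|_{C^1}\le2^B$ with $B\ge1$, and $\Loss(U)\le\rho$ with $\rho>0$, then $\|U-W\|\le C\,(B+\log(2+1/\rho))\,\rho$.
\end{enumerate}
\end{proposition}

The residual of $U=1-p/q$ is nonlinear in $(p,q)$. For a point $x\in X$ and a number $v$, consider instead the inequalities
\begin{equation}\label{eq:lin}
q\ge1,\qquad|\dot q|\le\Lambda q,\qquad|p-vq|\le\Lambda\eta q,\qquad|\dot p-v\dot q-\omega vq|\le\Lambda\eta q,
\end{equation}
evaluated at $x$. They are linear in the coefficients of $(p,q)$. For $R=p/q$ we have
\[
q(\dot R-\omega R)=(\dot p-v\dot q-\omega vq)-(R-v)(\dot q+\omega q).
\]
Hence, if $\Lambda\ge1+\|\omega\|$, then \eqref{eq:lin} implies
\begin{equation}\label{eq:res}
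|\dot R(x)-\omega(x)R(x)|\le2\Lambda^2\eta,\qquad|R(x)-v|\le\Lambda\eta.
\end{equation}
For a general rational function of size $S$, the ratio $\dot q/q$ can be exponentially large. The next result shows that \eqref{eq:lin} is nevertheless feasible with a polynomial $\Lambda$. It needs no information on derivatives.

\begin{proposition}\label{prop:convex}
Let Assumption~\ref{as:main} hold. There is an integer $\Lambda=\poly(S+L)$, with $\Lambda\ge1+\|\omega\|$, having the following property. Suppose that $2^{-L}\le\eta\le1$ and that some rational function of size $S$ is within $\eta$ of $W$ on $X$. Then the set of pairs $(p,q)$ with degree at most $\Lambda$ and coefficients bounded by $2^\Lambda$ contains a ball of radius $2^{-\Lambda}$ on which \eqref{eq:lin} holds for all $x\in X$ and all $v$ with $|v-u(x)|\le\eta$.
\end{proposition}

The proof is in Appendix~\ref{app:convex}. The algorithm uses two classical tools.
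\begin{itemize}
\item For fixed $n$, one can decide whether a Boolean combination of polynomial inequalities with rational coefficients has a solution in $X$. If it does, one can compute a solution to $B$ bits. The time is polynomial in $B$ and in the dense input length \cite{renegar}.
\item Suppose that each candidate point is either accepted or violates a returned rational linear inequality, and that all returned inequalities hold on a fixed ball of radius $2^{-\Lambda}$ in $[-2^\Lambda,2^\Lambda]^m$. Then the ellipsoid method reaches an accepted candidate in $\poly(m+\Lambda)$ steps, with candidates of polynomial bit length \cite[Chapter 3]{gls}.
\end{itemize}

For given $\eta$, the algorithm repeats the following steps.
\begin{enumerate}
\item The ellipsoid method proposes a pair $(p,q)$.
\item Decide whether $q>1/2$ on $X$ and $\Loss(1-p/q)<3\Lambda^2\eta$. If so, accept.
\item Otherwise, find a rational $x\in X$ at which $q(x)<1$, or at which one of the three terms of the loss exceeds $2\Lambda^2\eta$.
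\item Compute $v$ with $|v-u(x)|\le\eta$, taking $v=0$ on $\partial X$ and $v=1$ at the origin. Return a violated inequality from \eqref{eq:lin}.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Let Assumption~\ref{as:main} hold and fix $\ell$. Let $e(S)$ be the least value of $\min\{\Loss(U),\|U-W\|\}$ over all networks $U$ of depth $\ell$ and size $S$. There is a deterministic algorithm that, given $S$ and $L$, runs in time $\poly(S+L)$ and returns a network $\hat U$ of depth two and a number $\rho>0$ such that
\[
\max\{\Loss(\hat U),\|\hat U-W\|\}\le\rho\le\poly(S+L)\,\big(e(S)+2^{-L}\big).
\]
\end{theorem}

\begin{proof}
A network attaining $e(S)$ has $C^1$ norm $2^{O(S)}$. By Proposition~\ref{prop:basic}(2) and Theorem~\ref{thm:rat}(1), some rational function of size $S'=\poly(S+L)$ is within $\eta_*=\poly(S+L)(e(S)+2^{-L})$ of $W$. The constant $0$ is within $1$ of $W$. Take $\Lambda$ from Proposition~\ref{prop:convex} for $(S',L)$.

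Each step takes polynomial time. Step 2 is a decision problem for polynomial inequalities. If it fails, there is a point where $q\le1/2$, or else $q>1/2$ on $X$ and some term of the loss is at least $3\Lambda^2\eta$ at a point. The function in question has Lipschitz constant $2^{\poly(S+L)}$. Rounding the point to polynomially many bits, within its face of $X$, therefore gives the point in Step 3. By \eqref{eq:res}, an inequality in \eqref{eq:lin} fails there. Proposition~\ref{prop:basic}(1) supplies $v$.

Run the algorithm for $\eta=2^{-j}$, $0\le j\le L$, stopping each run at the step bound of the ellipsoid method. By Proposition~\ref{prop:convex}, every run with $\eta\ge\min\{\eta_*,1\}$ accepts. Take the smallest accepted $\eta$ and convert $1-p/q$ to a network $\hat U$ by Theorem~\ref{thm:rat}(2). Then $\Loss(\hat U)\le3\Lambda^2\eta+C2^{-L}$, and Proposition~\ref{prop:basic}(2) gives $\rho$.
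\end{proof}

\begin{remark}
The inequality $|p-vq|\le\Lambda\eta q$ is the classical linearization of rational minimax approximation \cite{cheney}. By itself it gives no way to find a violated constraint, since $u$ is available only pointwise. Here the residual locates the counterexample, and one simulated trajectory turns it into a linear cut. Thus the algorithm uses both the residual and the trajectory data that appear in the loss of \cite{liu}.
\end{remark}

\section{Formal Verification}

\subsection{Verification of a given network}

The next result gives a decision up to a tolerance, as dReal does, and applies however the network was trained.

\begin{theorem}\label{thm:verify}
Fix $n$ and $\ell$. Let the input consist of a polynomial vector field $f$ in dense form, the matrix $P$, a network $U$ of depth $\ell$, and a level $c$, all with rational data, together with an integer $L$. In time polynomial in $L$ and the input length, one can establish either that $(U,c)$ is a certificate with margin $2^{-L-2}$, or that it is not a certificate with margin $2^{-L}$.
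\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rat}(1), compute a rational function $R$ with $\|R-U\|\le2^{-L-2}$ and $\|\dot R-\dot U\|\le2^{-L-2}$. After clearing its positive denominator, decide by \cite{renegar} whether $(R,c)$ has margin $2^{-L-1}$. If it does, $(U,c)$ has margin $2^{-L-2}$. If it does not, $(U,c)$ cannot have margin $2^{-L}$.
\end{proof}

\subsection{Verified regions of attraction}

\begin{proposition}\label{prop:roa}
Let Assumption~\ref{as:main} hold and put $C_0=3+2/\omega_1$. If $\Loss(U)\le\rho$ and $\|U-W\|\le\rho$ with $\rho>0$, then $(U,1-C_0\rho)$ is a certificate with margin $\rho$. Its certified region contains $\{W\le1-(C_0+1)\rho\}$.
\end{proposition}

\begin{proof}
Let $c=1-C_0\rho$. At a point of $X\setminus E$ where $U-c\le\rho$, we have $-\dot U\ge\omega_1(C_0-1)\rho-\rho>\rho$. On $\partial X$, we have $U-c\ge(C_0-1)\rho>\rho$. The inclusion follows from $\|U-W\|\le\rho$.
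\end{proof}

\begin{corollary}\label{cor:plane}
Let $n=2$ and let Assumption~\ref{as:main} hold. Given $\eta=2^{-L}$, one can compute in time $\poly(L)$ a network of depth two with loss at most $\eta$. In the same time one can verify that it certifies a region containing $\{W\le1-\eta\}$.
\end{corollary}

\begin{proof}
Put $L'=2L+C$. By Theorem~\ref{thm:plane}, $e(S)\le2^{-L'}$ for $\ell=2$ and some $S=\poly(L')$. If $C$ is large, Theorem~\ref{thm:learn} applied to $(S,L')$ returns $\rho\le\eta/(C_0+1)$. Apply Proposition~\ref{prop:roa} and Theorem~\ref{thm:verify}, after increasing $C_0$ to a rational number and $\rho$ to $\eta/(C_0+1)$.
\end{proof}

Accuracy is measured here by the level of $W$, as in \cite{liu}. How fast these sublevel sets fill $\D$ in volume depends on the system.

\section{Comparison with Polynomial Lyapunov Functions}

\begin{example}[Logistic growth with a slowly varying capacity]\label{ex:sep}
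On $\Real^2$, use the coordinates $s=2x_1$ and $y=\frac12+2x_2-4x_1^2$, and consider
\begin{equation}\label{eq:ex}
\dot s=-s(1-s^2)^9,\qquad\dot y=y(1-y)\big(\tfrac12(1-s^2)^4-y\big).
\end{equation}
This is a polynomial system in $x$, with eigenvalues $-1$ and $-1/4$ at $x=0$. The curves $s=\pm1$, $y=0$, and $y=1$ are invariant. Between them, $s\to0$ and hence $y\to1/2$. Thus $\D=\{|s|<1,\ 0<y<1\}$, and $\bar\D$ lies in the interior of $X$. Let
\[
K_\eps=\{|s|\le1-\eps,\ \eps\le y\le1-\eps\}.
\]
\end{example}

\begin{theorem}\label{thm:sep}
For \eqref{eq:ex} and all sufficiently small $\eps>0$, consider certificates $(U,c)$ whose certified region contains $K_\eps$.
\begin{enumerate}
\item There is one with margin $\eps^{O(1)}$ in which $U$ is a network of depth two with $O(1)$ neurons and weights of $O(\log(1/\eps))$ bits.
\item If $U$ is a polynomial, its degree exceeds $\eps^{-1/2}/60$, whatever its coefficients and margin.
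\item If $U$ is a network of depth one and size $S$, and the margin is $2^{-S}$, then $S\ge\eps^{-1/8}/C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Item 2 applies to every SOS method that returns a polynomial satisfying Definition~\ref{def:cert}, regardless of its multipliers. By Theorem~\ref{thm:rat}, rational functions of polylogarithmic size also certify $K_\eps$. In this sense the advantage of the networks in \cite{liu} comes from their ability to divide.

\section{Conclusions}

For polynomial systems satisfying Assumption~\ref{as:main}, and for fixed dimension and depth, near-optimal physics-informed Lyapunov networks can be learned and verified in polynomial time. In the plane, the total cost is polylogarithmic in the inverse accuracy. Two hidden layers are as expressive as any fixed number, up to a polynomial, and can be exponentially more efficient than one hidden layer or a polynomial.

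These are complexity results, and their exponents are large and grow with dimension and depth. They concern the uniform loss and a cutting-plane algorithm, and they say nothing about gradient descent on a sampled loss. For $n\ge3$, the guarantee is relative to $e(S)$, whose decay we have not estimated. Extending the algorithm to controlled systems would require a replacement for the trajectory simulation in Step 4.

\appendix

\section{Proof of Theorem \ref{thm:rat}}\label{app:rat}

(1) Let $B=2^{O(S)}$, $B\ge2$, bound every preactivation whenever the inputs to its layer are at most $2$ in modulus. We approximate $\tanh$ on $[-B,B]$ by a variant of Newman's product. For odd $M\ge3$, let $A$ be the Taylor polynomial of $e^t$ of degree $20M$, and put
\[
s_k(t)=2^{-k}\Big(\frac t{2M}\Big)^M,\qquad g(t)=A(t)\prod_{k=0}^{M\lceil\log_2B\rceil}(1+s_k(t))^M,\qquad h(t)=\frac{g(-t)}{g(t)}.
\]
For $t\ge0$, the function $h$ is a product of the factor $A(-t)/A(t)$ and factors $(1-s_k)/(1+s_k)$, each of modulus at most one. On $[0,2M]$, the first factor is $e^{-2t}+O(2^{-M})$. There are three ranges.
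\begin{itemize}
\item On $[0,M]$, we have $\sum_ks_k\le2^{1-M}$, so the remaining product is $1+O(M2^{-M})$.
\item On $[M,2M]$, both $h$ and $e^{-2t}$ are $O(2^{-M})$.
\item On $[2M,B]$, some $s_k$ lies in $[1,2]$, so $|h|\le3^{-M}$.
\end{itemize}
Thus $h-e^{-2t}=O(M2^{-M})$ on $[0,B]$. The first two derivatives of each factor are $O(M^2)$ on $t\ge0$; for the first factor, use $|A^{(j)}(\pm t)|\le A(t)$. Hence $|h''|\le\poly(M+S)$. Interpolation bounds the derivative of $h-e^{-2t}$ by $\poly(M+S)2^{-M/2}$.

It follows that the odd function
\[
r(t)=\frac{1-h(t)}{1+h(t)}=\frac{g(t)-g(-t)}{g(t)+g(-t)}
\]
is within $\poly(M+S)2^{-M/2}$ of $\tanh$ in $C^1[-B,B]$. Its denominator is at least $2$ on $\Real$, because $g$ has nonnegative coefficients and $g(0)=1$.

Replace every activation by $r$. Errors in values and gradients are amplified by at most $2^{O(S)}$, so $M=O(S+L)$ suffices. Suppose that the inputs of a layer have a common denominator $q\ge1$. Each output then has a denominator at least $1$, namely $q^{\deg g}$ times the denominator of $r$ at its preactivation. The product of these is a common denominator for the layer. Degrees and bit lengths grow by a polynomial factor per layer. Since $n$ and $\ell$ are fixed, all polynomials can be expanded in polynomial time.

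(2) First, a polynomial can be approximated with one hidden layer \cite{mhaskar}. The powers $(a\cdot x)^k$, $a\in\{0,\dots,k\}^n$, span the forms of degree $k$. The coefficients of a given form are found by solving a rational linear system of polynomial size. Moreover,
\begin{equation}\label{eq:fd}
\delta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh(b+j\delta t)=t^k\tanh^{(k)}(b)+O(\delta\,2^{\poly(k+1)})
\end{equation}
in $C^1$ on $|t|\le nk$. The derivative $\tanh^{(k)}(b)$ is a nonzero integer polynomial of degree $k+1$ in $\tanh b$. One of the choices $\tanh b=j/(k+3)$, $0\le j\le k+1$, therefore gives $|\tanh^{(k)}(b)|\ge(k+3)^{-k-1}$. The number of neurons does not depend on the accuracy.

Second, division needs one hidden layer. For $q\ge1/2$,
\[
\frac1q=\int_{-\infty}^\infty e^s\tanh'(qe^s)\,ds.
\]
The integrand and its $q$-derivative are holomorphic in $|\operatorname{Im}s|\le\pi/4$. They decay at both ends and have uniformly bounded integrals along horizontal lines. The trapezoidal rule with step $1/M$ thus has error $e^{-\Omega(M)}$ for both \cite[Theorem 5.1]{trefethen}, also after truncation to $|s|\le M$. Multiply by $p$, and replace $p\tanh'(qe^s)$ by $\delta^{-1}[\tanh(qe^s+\delta p)-\tanh(qe^s)]$. With $M$ and $\log(1/\delta)$ polynomial, this approximates $(p,q)\mapsto p/q$ in $C^1$, to any prescribed accuracy $2^{-\poly(S+L)}$, for $q\ge1/2$ and $|p|\le2^{\poly(S)}$.

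Composing the two constructions gives two hidden layers. All weights are bounded by $2^{\poly(S+L)}$, and they can be computed and rounded to polynomially many bits within the required error. \qed

\section{Proof of Proposition \ref{prop:basic}}\label{app:basic}

The following conventions apply in Appendices \ref{app:basic}--\ref{app:plane}. Multiplying $f$ and $\omega$ by the same small rational number does not change $W$. We may thus assume that $|f|$, $|\omega|$, and the operator norm of $Df$ are at most $1/10$ on the complex polydisc of radius $8$. Then $\phi_t(x)$ and $I(t,x)$ are bounded and holomorphic for $|t|\le2$ and $x$ in the polydisc of radius $7$. Also, $\phi_t(X)\subseteq X^+=[-2,2]^n$ for real $|t|\le2$. Fix $b<b'<1$ with $\bar\D\subseteq(-b,b)^n$. The polynomial
\[
\chi_M(x)=\sum_i(x_i/b')^{2M}
\]
is exponentially small in $M$ on $[-b,b]^n$ and exponentially large outside $X$.

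A solution defined on $[0,T]$ either avoids $E$ until time $T/2$ or enters it by then. Hence, for some $\kappa>0$,
\begin{equation}\label{eq:dich}
I(T,x)\ge\kappa T\qquad\text{or}\qquad|\phi_T(x)|\le Ce^{-\kappa T}.
\end{equation}
Since $W(x)\le C|x|^2$, equations \eqref{eq:dp} and \eqref{eq:dich} give
\begin{equation}\label{eq:trunc}
|u(x)-e^{-I(T,x)}|\le Ce^{-\kappa T}.
\end{equation}

(1) Take $T=O(L)$. Integrate the state and the cost with unit steps, using Taylor series in time of order $O(L)$ and rounding to $O(L)$ bits. Errors grow by a bounded factor per step. If an iterate leaves $X$, then $x\notin\D$ and we return $0$. Otherwise we return the computed value of $e^{-I(T,x)}$.

(2) The error $d=U-W$ satisfies $|\dot d-\omega d|\le\rho$ along solutions in $X$. As long as the solution stays in $X$,
\[
|d(x)|\le e^{-I(t,x)}|d(\phi_t(x))|+\rho t.
\]
Stop at $\partial X$ or at time $T$, whichever comes first. On $\partial X$ we have $|d|\le\rho$. At time $T$, the first term is at most $\rho+C2^Be^{-\kappa T}$, by \eqref{eq:dich} and $|U(0)|\le\rho$. Take $T=C(B+\log(2+1/\rho))$. \qed

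\section{Proof of Proposition \ref{prop:convex}}\label{app:convex}

By hypothesis there are polynomials $p_0$ and $q_1$ with $q_1\ge1$ and $|p_0-uq_1|\le\eta q_1$ on $X$. Put $q_0=q_1+\chi_M$. For a suitable $M=\poly(S+L)$, we have $\chi_M\le\eta$ on $[-b,b]^n$ and $\chi_M\ge1+|q_1|+|p_0|/\eta$ on $X^+\setminus X$. Since $u$ vanishes outside $[-b,b]^n$, we obtain
\[
q_0\ge1,\qquad|p_0-uq_0|\le2\eta q_0\qquad\text{on }X^+.
\]

Choose $\lambda=\poly(S+L)$, $\lambda\ge1$, with $2e^{-\lambda}\max_{X^+}q_0\le1/\lambda$. Define
\[
\tilde q(x)=\int_{-1}^1e^{-\lambda|t|}q_0(\phi_t(x))\,dt,\qquad\tilde p(x)=\int_{-1}^1e^{-\lambda|t|}e^{-I(t,x)}p_0(\phi_t(x))\,dt.
\]
On $X$ we have $\tilde q\ge1/\lambda$. By \eqref{eq:dp}, the function $G=\tilde p-u\tilde q$ satisfies
\[
G(x)=\int_{-1}^1e^{-\lambda|t|}e^{-I(t,x)}(p_0-uq_0)(\phi_t(x))\,dt,
\]
so $|G|\le4\eta\tilde q$. Moving along a solution translates the kernel:
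\begin{align*}
\tilde q(\phi_s(x))&=\int_{s-1}^{s+1}e^{-\lambda|t-s|}q_0(\phi_t(x))\,dt,\\
G(\phi_s(x))&=e^{I(s,x)}\int_{s-1}^{s+1}e^{-\lambda|t-s|}e^{-I(t,x)}(p_0-uq_0)(\phi_t(x))\,dt.
\end{align*}
Differentiate at $s=0$. The kernel contributes a factor of modulus $\lambda$. By the choice of $\lambda$, the endpoint terms are at most $\tilde q$ and $4\eta\tilde q$, respectively. Therefore
\[
|\dot{\tilde q}|\le(\lambda+1)\tilde q,\qquad|\dot G|\le4(\lambda+2)\eta\tilde q.
\]
Since $\dot u=\omega u$, we also have $\dot G=\dot{\tilde p}-u\dot{\tilde q}-\omega u\tilde q$.

The functions $2\lambda\tilde p$ and $2\lambda\tilde q$ are holomorphic and bounded by $2^{\poly(S+L)}$ on the polydisc of radius $7$. Their Taylor polynomials of degree $\poly(S+L)$ have coefficients bounded by $2^{\poly(S+L)}$ and approximate them within $\eta/10$ in $C^1(X)$. For a large $\Lambda=\poly(S+L)$, perturbing all coefficients of degree at most $\Lambda$ by $2^{-\Lambda}$ adds an error of at most $\eta/10$. Because $2\lambda\tilde q\ge2$, every resulting pair satisfies
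\[
q\ge1,\quad|\dot q|\le C\lambda q,\quad|p-uq|\le C\eta q,\quad|\dot p-u\dot q-\omega uq|\le C\lambda\eta q.
\]
Replacing $u(x)$ by $v$ changes the last two left-hand sides by at most $C\lambda\eta q$. Increasing $\Lambda$ absorbs these constants and the change of time scale. \qed

\section{Proof of Theorem \ref{thm:plane}}\label{app:plane}

Let $T$ be a large integer and put $\delta=e^{-T^2}$. Call a real polynomial map \emph{tame} if its degree is $\poly(T)$ and its coefficients are bounded by $2^{\poly(T)}$.

We use the following observation repeatedly. Consider a real-analytic map with a bounded holomorphic extension to a ball or bidisc that has a bounded real centre and radius at least $2^{-\poly(T)}$. On the concentric set of one quarter the radius, tame Taylor polynomials approximate it to any prescribed accuracy $2^{-\poly(T)}$. Tame maps are $2^{\poly(T)}$-Lipschitz on bounded sets. A bounded number of such approximations can therefore be composed, by choosing the inner accuracies last.

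\begin{lemma}\label{lem:list}
There is a list of $\poly(T)$ tame maps $(Z_0,\dots,Z_T)$ such that, for every $x\in\D$, some member satisfies $|Z_j(x)-\phi_j(x)|\le\delta$ for $0\le j\le T$.
\end{lemma}

The lemma is a parametrization of orbit segments in the spirit of Yomdin \cite{yomdin}. The polynomial count comes from a distortion estimate of Denjoy--Schwartz type \cite{schwartz} and an area bound.

\begin{proof}
\emph{Step 1: Degenerate equilibria.} Let $\Sigma$ be the set of zeros $e\in X^+$ of $f$ with $\det Df(e)=0$. Let $\Sigma_-$ be the part where $\operatorname{tr}Df(e)\le0$, and let $\Sigma_+$ be the rest. Put $\varrho=T^{-5}$. We call a point \emph{near} $\Sigma_\pm$ if it is within $\varrho/4$ of a point of that set.

For $e\in\Sigma_-$ and $A=Df(e)$, we have $A^2=(\operatorname{tr}A)A$. Hence $e^{tA}$ has norm at most $1+t$ for $t\ge0$. Since $T^3\varrho$ is small, variation of constants gives
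\begin{equation}\label{eq:trap}
|\phi_t(w)-e|=O(T\varrho),\qquad D\phi_t(w)=e^{tA}+O(T^4\varrho)=e^{tA}+O(1/T),
\end{equation}
for $0\le t\le T$ and complex $w$ with $|w-e|<\varrho$. For $e\in\Sigma_+$, the same holds for $-T\le t\le0$.

Let $dm=dx/|f(x)|^2$ and
\[
Y=\{x\in X^+:|f(x)|\ge e^{-4T^2},\ \dist(x,\Sigma)\ge\varrho/16\}.
\]
There are finitely many nondegenerate zeros. In a small fixed disc around each, $|f|$ is comparable to the distance from the centre, so the disc contributes $O(T^2)$ to $m(Y)$. Outside these discs, the \L ojasiewicz inequality \cite[Section 2.6]{bcr} bounds $|f|$ below by a constant times a power of $\min\{1,\dist(\cdot,\Sigma)\}$. Thus
\begin{equation}\label{eq:area}
m(Y)\le\poly(T).
\end{equation}

\emph{Step 2: Orbits that avoid $\Sigma_+$.} Fix $T'\le T$. Consider $z\in\D$ such that no $z_j=\phi_j(z)$ with $j\le T'$ is near $\Sigma_+$. We approximate $\phi_0,\dots,\phi_{T'}$ within $\delta/2$ at all such points.

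If $|f(z)|\le e^{-2T^2}$, the identity map suffices. If $z$ is near $\Sigma_-$, then by \eqref{eq:trap} each $\phi_j$ is bounded and holomorphic on the ball of radius $\varrho/2$ about $z$. We then use Taylor polynomials at one such $z$ in each cell of a grid of mesh $\varrho/100$.

For the remaining $z$, let $k$ be the first index with $z_k$ near $\Sigma_-$, or $k=T'$ if there is none. Both $|f|$ and the distance to any equilibrium change by a factor at most $e^{1/10}$ per step. Hence $|f(z_j)|\ge e^{-3T^2}$ and $\dist(z_j,\Sigma)\ge\varrho/8$ for $j\le k$.

Let $f^\perp$ be $f$ rotated by a right angle, and define the flow-box chart
\[
\Psi_z(\tau,\sigma)=\phi_\tau(z+\sigma f^\perp(z)).
\]
The map $(\Psi_z-z)/|f(z)|$ is uniformly bounded on the unit bidisc, and its derivative at $0$ is a rotation. It is therefore biholomorphic with bounded distortion on a bidisc of fixed radius. On the real part of this chart, $m$ is comparable to $d\tau\,d\sigma$.

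In the charts at $z_j$ and $z_{j+1}$, the map $\phi_1$ fixes $0$ and commutes with translations in $\tau$. It thus has the form
\[
(\tau,\sigma)\mapsto\big(\tau+O(\sigma),\ \gamma_j\sigma(1+O(\sigma))\big),\qquad\gamma_j=\frac{|f(z_j)|^2\det D\phi_1(z_j)}{|f(z_{j+1})|^2}\in[\tfrac12,2],
\]
where the error terms are holomorphic functions of $\sigma$ with uniform bounds. Put $J_j=\gamma_0\cdots\gamma_{j-1}$ and $\nu(z)=\sum_{j=0}^kJ_j\in[1,2^{T+1}]$.

Let $r_1$ be a small constant, and start from complex coordinates with $|\tau_0|\le r_1$ and $|\sigma_0|\le r_1/\nu(z)$. By induction on $j\le k$,
\[
|\sigma_j|\le J_j|\sigma_0|\exp\Big(C\sum_{i<j}|\sigma_i|\Big)\le2J_j|\sigma_0|,\qquad\sum_{i\le j}|\sigma_i|\le2r_1,\qquad|\tau_j|\le Cr_1.
\]
In the same way, $|d\sigma_j/d\sigma_0|\ge J_j/2$. These complex orbits stay within $Cr_1|f(z_j)|$ of $z_j$. If $k<T'$, they are within $\varrho$ of a point of $\Sigma_-$ at time $k$, and \eqref{eq:trap} keeps them bounded afterwards. Thus $\phi_0,\dots,\phi_{T'}$ are bounded holomorphic functions of $(\tau,\nu(z)\sigma)$ on the bidisc of radius $r_1$.

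Define the real strip
\[
\mathcal S(z,r)=\Psi_z\big([-r,r]\times[-r/\nu(z),r/\nu(z)]\big).
\]
The inverse $\Psi_z^{-1}$ is bounded and holomorphic on a ball of radius comparable to $|f(z)|$. For a small constant $r_2$, composing Taylor polynomials therefore gives one tame map that approximates all the $\phi_j$ on $\mathcal S(z,r_2)$.

It remains to count strips. Sort the points $z$ into $O(T^2)$ classes by $k$ and $\lfloor\log_2\nu(z)\rfloor$. Let $r_3$ be a much smaller constant. For $j\le k$, the set $\phi_j(\mathcal S(z,r_3))$ lies in $Y$ and has $m$-measure at least a constant times $J_j/\nu(z)$. The sum of these measures over $j$ is bounded below by a positive constant. Each $\phi_j$ is injective, so a pairwise disjoint family of strips $\mathcal S(z,r_3)$ from one class has at most $CT\,m(Y)$ members. By \eqref{eq:area}, this is $\poly(T)$.

Choose a maximal such family. For any $z'$ in the class, $\mathcal S(z',r_3)$ meets a chosen $\mathcal S(z,r_3)$. The transition $\Psi_z^{-1}\circ\Psi_{z'}$ has the form $(\tau+\alpha(\sigma),\beta(\sigma))$, with $\alpha'$ and $\beta'$ uniformly bounded. Since $\nu(z')\ge\nu(z)/2$, evaluating at a common point gives $|\alpha(0)|\le Cr_3$ and $|\beta(0)|\le Cr_3/\nu(z)$. Hence $z'\in\mathcal S(z,r_2)$, and the chosen strips cover the class.

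\emph{Step 3: Orbits that come near $\Sigma_+$.} Let $k\le T$ be the last index for which $w=\phi_k(x)$ is near $\Sigma_+$. We recover $w$ from $x$. Choose $\poly(T)$ points $w_0$ near $\Sigma_+$ such that every point near $\Sigma_+$ is within $T^{-9}$ of one of them. Fix such a $w_0$, and let $e\in\Sigma_+$ be within $\varrho/4$ of it.

Take orthonormal axes whose first direction lies in $\ker Df(e)$. Write $w-w_0=(\alpha,\beta)$ and $\phi_{-k}(w)-\phi_{-k}(w_0)=(\xi,\zeta)$. By \eqref{eq:trap}, $\partial_\alpha\xi=1+O(1/T)$ and $\partial_\beta\xi=O(T)$. We can thus solve holomorphically for $\alpha$ in terms of $(\xi,\beta)$ on the bidisc of radius $T^{-7}$, and write $\zeta=H(\xi,\beta)$.

By Liouville's formula and \eqref{eq:trap},
\[
\partial_\beta H=\frac{\det D\phi_{-k}}{\partial_\alpha\xi}=\Delta\,(1+O(1/T)),\qquad\Delta=\det D\phi_{-k}(w_0)\ge e^{-T}.
\]
Hence $\theta=(\zeta-H(\xi,0))/\Delta$ vanishes at $\beta=0$ and has $\partial_\beta\theta=1+O(1/T)$. It follows that $w$ is a bounded holomorphic function of $(\xi,\theta)$ on the bidisc of radius $T^{-7}/2$. For $|w-w_0|\le T^{-9}$, both $\xi$ and $\theta$ are $O(T^{-8})$. The pair $(\xi,\zeta)$ is an affine function of $x$. Truncating the Taylor series of $H(\xi,0)$ and of $w(\xi,\theta)$ therefore gives a tame approximation of $x\mapsto w$, to any accuracy $2^{-\poly(T)}$.

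The points $\phi_j(x)=\phi_{j-k}(w)$ with $j\le k+1$ are bounded holomorphic functions of $w$ on the ball of radius $\varrho/2$ about $w_0$. If $k<T$, Step 2 applies to $\phi_{k+1}(x)$ with $T'=T-k-1$. Composing, for all choices of $k$, $w_0$, and a map from Step 2, completes the list.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We combine the members of the list, weighting each by its defect as a trajectory. Extend the state by a scalar $v$, with
\[
F(x,v)=(\phi_1(x),\,ve^{-I(1,x)}).
\]
After $T$ steps from $(x,1)$, the scalar equals $e^{-I(T,x)}$. Let $\tilde F$ be obtained by replacing $\phi_1$ and $e^{-I(1,\cdot)}$ with tame Taylor polynomials of error at most $\delta$ on $X^+$. Extend each member $Z$ to $\hat Z_j=(Z_j,v_j)$, where $v_0=1$ and $v_{j+1}$ is the scalar component of $\tilde F(\hat Z_j)$. These maps are tame.

Write $v_Z=v_T$, choose $M=\poly(T)$ with $\chi_M\le\delta$ on $[-b,b]^2$, and define the tame polynomial
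\[
d_Z(x)=|Z_0-x|^2+\sum_{j<T}|\hat Z_{j+1}-\tilde F(\hat Z_j)|^2+\sum_{j\le T}\chi_M(Z_j)+\delta(1+v_Z^2).
\]
For $x\in X$ and large $T$, it has three properties.
\begin{enumerate}
\item If $x\in\D$, some member has $d_Z\le CT\delta\le\delta^{7/8}$, by Lemma~\ref{lem:list}.
\item If $d_Z\le\delta^{1/4}$, all $Z_j$ lie in $X$, since $\chi_M\ge1$ outside $X$. By induction, $\hat Z_j$ is within $C^{j+1}\delta^{1/8}$ of $F^j(x,1)$. By \eqref{eq:trunc}, $|v_Z-u(x)|\le Ce^{-\kappa T}$.
\item If $d_Z>\delta^{1/4}$, then $|v_Z-u(x)|/d_Z\le2(\delta d_Z)^{-1/2}\le2\delta^{-5/8}$.
\end{enumerate}
Now set
\[
R=\frac{\sum_Zv_Z/d_Z}{\delta^{-3/4}+\sum_Z1/d_Z},\qquad\text{so that}\qquad R-u=\frac{-\delta^{-3/4}u+\sum_Z(v_Z-u)/d_Z}{\delta^{-3/4}+\sum_Z1/d_Z}.
\]
The first term of the numerator vanishes outside $\D$. In $\D$, it contributes at most $\delta^{1/8}$, by property 1. The members in property 2 contribute at most $Ce^{-\kappa T}$ in total. Those in property 3 contribute at most $\poly(T)\delta^{1/8}$. Thus $\|R-u\|\le Ce^{-\kappa T}$.

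Multiplying numerator and denominator by $\prod_Z(d_Z/\delta)$ gives tame polynomials, with denominator at least $2$. Scale both by $2^{\poly(T)}$ and round their coefficients to integers. With $T=O(L)$, the function $1-R$ has size $\poly(L)$ and is within $2^{-L-1}$ of $W$. Theorem~\ref{thm:rat}(2) gives the network.
\end{proof}

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

(1) Put $a=1-s^2$, $b=y(1-y)$, $z=y-a^4/2$, and $U_0=5s^2+z^2$. Then $\dot a=2s^2a^9$ and $\dot z=-bz-4s^2a^{12}$. On $\D$ we have $|z|\le1$, so
\[
0\le U_0\le6,\qquad\dot U_0\le-2s^2a^9-2bz^2.
\]
Let $\gamma=\eps^2$ and $w(t)=8(1-\tanh t)$, and define
\[
U=U_0+w(a/\gamma)+w(b/\gamma^5),\qquad c=7.
\]
Outside $\D$, one of $a,b$ is nonpositive, so $U\ge8$. On $K_\eps$ we have $U<6.5$ for small $\eps$.

On $\{U\le7.5\}$, we have $a\ge\gamma/16$ and $b\ge\gamma^5/16$. Outside $E$, the sum $s^2+z^2$ is bounded below, so $\dot U_0\le-\gamma^9/C$ there. The second term of $U$ is nonincreasing along solutions. So is the third, unless $a^4/2<y<1/2$, because $\dot b=(1-2y)b(a^4/2-y)$. In that case $b\ge a^4/4\ge\gamma^4/C$, and the derivative of the third term is $O(\gamma^{-5}e^{-1/(C\gamma)})$. Thus $(U,7)$ has margin $\eps^{18}/C$.

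By \eqref{eq:fd}, one hidden layer with $O(1)$ neurons approximates the fixed polynomials $a$, $b$, and $U_0$ within $\eps^{50}$ in $C^1$. The second layer has two neurons for the terms $w$, and one for $U_0\approx\eps^{-50}\tanh(\eps^{50}U_0)$. The resulting $C^1$ error is $O(\eps^{50}\gamma^{-10})=O(\eps^{30})$. All weights are polynomial in $1/\eps$ and can be rounded to $O(\log(1/\eps))$ bits.

\medskip
For (2) and (3), put $r=1-s$, $\sigma=\eps^{1/4}$, $y_1=256\eps$, and $G=c-U$. Let $J\subseteq[\sigma,2\sigma]$ be a closed interval, let $y_1<y_2\le1/2$, and let $\Pi=J\times[y_1,y_2]$ in the coordinates $(r,y)$. For small $\eps$, we have $\Pi\subseteq K_\eps\setminus E$. Hence $G\ge0$ on $\Pi$, and $\dot G$ exceeds the margin there. Also $G(r,0)<0$, because these points lie outside $\D$. Let $M(r)$ be the maximum of $G$ over the points of $\Pi$ with first coordinate at most $r$.

In $\Pi$ we have $a^4/2\le128\eps$, so $\dot y\le-y^2/4$ and $0<\dot r\le(4\sigma)^9$. A solution therefore descends to $y=y_1$ within time $1/\eps$, while $r$ increases by at most $h=4^9\sigma\eps$. Whenever $r,r+h\in J$, it follows that
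\[
M(r)\le\max\{G(r',y_1):r'\in J,\ r'\le r+h\}.
\]

Suppose that each $G(r',\cdot)$, $r'\in J$, is within $\eta$ of a polynomial $g$ of degree at most $d$ on $[0,y_2]$, and that
\[
\theta:=2d^2y_1/y_2\le1/3.
\]
By Markov's inequality, the oscillation of $g$ on $[0,y_1]$ is at most $\theta\max_{[0,y_2]}|g|$. It is therefore at most $\frac\theta{1-\theta}\max_{[y_1,y_2]}|g|\le\frac12\max_{[y_1,y_2]}|g|$. Since $G(r',0)<0$, we conclude that
\begin{equation}\label{eq:double}
M(r)\le\tfrac12M(r+h)+3\eta.
\end{equation}

(2) Suppose that $U$ is a polynomial of degree $d\le\eps^{-1/2}/60$. Take $J=[\sigma,2\sigma]$, $y_2=1/2$, and $\eta=0$. Then $\theta\le1/3$, and \eqref{eq:double} gives
\[
M(2\sigma)\ge2^{\lfloor\sigma/(2h)\rfloor}M(3\sigma/2).
\]
On the other hand, $G$ has degree at most $2d$ in $r$. Chebyshev's bound on growth outside an interval gives $M(2\sigma)\le6^{2d}M(3\sigma/2)$. Here $M(3\sigma/2)>0$, because $\dot G>0$ on $\Pi$. Since $\sigma/h=4^{-9}/\eps$, the two bounds conflict for small $\eps$.

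(3) Each preactivation has the form $\beta y+\pi(r)$, where $\pi$ is a quadratic with leading coefficient $\beta$. Neurons with $\beta=0$ do not depend on $y$. The others contribute at most $2S$ roots of the polynomials $\pi$. There is thus an interval $J=[r_0,r_0+\lambda]\subseteq[\sigma,2\sigma]$, with $\lambda=\sigma/(6S+3)$, at distance at least $\lambda$ from all these roots. On $J$ we have $|\pi(r)|\ge|\beta|\lambda^2$.

For complex $|y|\le\lambda^2/2$, every preactivation lies within angle $\pi/6$ of the real axis, where $\tanh$ is bounded and holomorphic. The level $c$ lies between two values of $U$. Hence $|G(r,y)|\le2^{C_1S}$ for an absolute constant $C_1$. With $y_2=\lambda^2/4$, Taylor polynomials of degree $d=O(S)$ achieve $\eta\le2^{-S}/12$.

If $\theta>1/3$, then $S^4\eps/\sigma^2\ge1/C$, which gives $S\ge\eps^{-1/8}/C$. Otherwise $y_2\ge6y_1$, and \eqref{eq:double} holds. We may assume $\lambda\ge2h$, since otherwise $S\ge1/(C\eps)$. The solution from $(r_0,y_2)$ stays in $\Pi$ for unit time, so the margin gives $M(r_0+h)\ge2^{-S}$. Iterating \eqref{eq:double},
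\[
2^{-S}\le2^{C_1S+2-\lambda/h}+6\eta.
\]
Thus $\lambda/h=O(S)$, which gives $S\ge\eps^{-1/2}/C$. \qed

\end{document}
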